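# Nonlinear Transversality of Collections of Sets: The Oracle Complexity of Nonconvex Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many projections are needed, in the worst case, to find an approximate common point of closed sets in $\mathbb R^d$ that are $\varphi$-transversal at an unknown point near the starting point. The gauge $\varphi$ is concave and satisfies $\varphi(t)\ge30t$ on the range considered. An integral test on $\varphi$ separates two cases. If the integral converges, the complexity is bounded independently of $d$, and averaged projections are optimal among all randomized methods in high dimension, up to constant factors and constant rescalings of the accuracy and the initial distance. If it diverges, every method needs exponentially many projections in $d$ to reach a sufficiently small fixed accuracy. For Hölder transversality of order $q$ and accuracy $\varepsilon$, the dimension-free complexity has order $\varepsilon^{-2(1-q)/(2q-1)}$ when $2/3<q<1$. When $q<2/3$, the complexity is $\varepsilon^{-\kappa d+O(1)}$ as $\varepsilon\downarrow0$, where $\kappa=\min\{1-q,\,(2-3q)/(2-2q)\}$.

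*Keywords:* transversality, Hölder regularity, feasibility problem, averaged projections, oracle complexity.

## 1. Introduction

One of the main uses of transversality properties of collections of sets is the analysis of projection methods. Linear transversality yields local linear convergence without any convexity; see Lewis, Luke and Malick [11] and Drusvyatskiy, Ioffe and Lewis [8]. Its frequent failure motivated the Hölder properties of Kruger and Thao [10] and the general nonlinear properties of Cuong and Kruger [6, 7]. The dual necessary conditions in [6] concern convex sets and convex gauges with $\varphi'_+(0)>0$, and such gauges are comparable to linear ones near zero.

We ask what nonlinear transversality of *nonconvex* sets guarantees for computation. For which gauges can a common point be found efficiently, by any method at all, and at what cost?

Let $\mathcal C$ be the family of continuous strictly increasing functions of $\mathbb R_+$ onto itself. The following definition is taken from [6, 7], with a single parameter $\delta>0$ in place of two.

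**Definition 1.1.** Let $\Omega_1,\dots,\Omega_n\subset\mathbb R^d$ have a common point $\bar x$, and let $\varphi\in\mathcal C$. At $\bar x$, with parameter $\delta$, the collection is

(i) *$\varphi$-semitransversal* if $\bigcap_i(\Omega_i-x_i)$ meets $B_\rho(\bar x)$ whenever $\max_i\varphi(\|x_i\|)<\rho<\delta$;

(ii) *$\varphi$-subtransversal* if $\bigcap_i\Omega_i$ meets $B_\rho(x)$ whenever $x\in B_\delta(\bar x)$ and $\max_i\varphi(d(x,\Omega_i))<\rho<\delta$;

(iii) *$\varphi$-transversal* if $\bigcap_i(\Omega_i-\omega_i-x_i)$ meets $B_\rho(0)$ whenever $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ for all $i$ and $\max_i\varphi(\|x_i\|)<\rho<\delta$.

Throughout the paper, $n\ge2$ is fixed, $\varphi\in\mathcal C$ is **concave**, and the numbers $\delta$ and $r$ satisfy
$$\varphi(\delta/30)\ge\delta,\qquad 0<r\le\delta. \tag{1}$$
The first condition is needed only for the lower bounds. It holds for all small $\delta$ if $\varphi(t)/t\to\infty$ as $t\downarrow0$.

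A collection of $n$ closed subsets of $\mathbb R^d$ is *admissible* if it is $\varphi$-transversal, with parameter $\delta$, at some $\bar x$ with $\|\bar x\|\le r$. A point $x$ is an *$\varepsilon$-solution* if $\max_i d(x,\Omega_i)\le\varepsilon$. One *oracle call* at $x$ returns a nearest point to $x$ in each set.

A *method* knows $\varphi,\delta,r,\varepsilon$ and $d$. It chooses arbitrary query points, and then an output, as measurable functions of the earlier answers and a random seed. We denote by $Q(\varepsilon,d)$ the least $N$ for which some method with $N$ calls outputs an $\varepsilon$-solution with probability at least $2/3$, for every admissible collection and every Borel rule for selecting nearest points.

The complexity is governed by two functions derived from the gauge:
$$\sigma(t):=\max\{\tau\in[0,t]\mid \varphi(\tau)^2\le t\tau\},\qquad \Lambda(r):=\int_0^r\sqrt{\frac{t}{\sigma(t)}}\,dt\in\,]0,+\infty]. \tag{2}$$

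**Theorem 1.2.** *Let $\varphi\in\mathcal C$ be concave, and let (1) hold.*

(i) *Suppose $\Lambda(r)<\infty$, and $r$ is so small that $r+80n\Lambda(r)<\delta/2$. Then, for $0<\varepsilon<r/18000$,*
$$\frac1{450}\int_{900\varepsilon}^{r/20}\frac{dt}{\sigma(t)}-1\ \le\ \sup_d Q(\varepsilon,d)\ \le\ 1+40n\int_{\varepsilon/(2n)}^{r}\frac{dt}{\sigma(t)}. \tag{3}$$
*The method of averaged projections achieves the upper bound.*

(ii) *Suppose $\Lambda(r)=\infty$. Then, for every $b>1$, there is an $\varepsilon>0$ such that $Q(\varepsilon,d)\ge b^d$ for all sufficiently large $d$.*

Finiteness of $\Lambda(r)$ does not depend on $r$. If $\varphi(t)/\sqrt t$ is monotone near zero, it is equivalent to
$$\int_0^1\Big(\frac{\varphi(t)}t\Big)^3dt<\infty. \tag{4}$$
In the Hölder setting, we also find the leading exponent in the intractable case.

**Theorem 1.3.** *Let $\varphi(t)=\alpha^{-1}t^q$ with $\alpha>0$ and $0<q\le1$. Let (1) hold and $r$ be sufficiently small. The following estimates hold for all sufficiently small $\varepsilon>0$.*

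(i) *If $q=1$ (so that (1) requires $\alpha\le1/30$), then $\sup_dQ(\varepsilon,d)\asymp\alpha^{-2}\log(1/\varepsilon)$.*

(ii) *If $2/3<q<1$, then $\sup_dQ(\varepsilon,d)\asymp\alpha^{-2/(2q-1)}\varepsilon^{-2(1-q)/(2q-1)}$.*

(iii) *If $q\le2/3$, then Theorem 1.2(ii) applies. Moreover, with $\kappa:=\min\{1-q,\frac{2-3q}{2-2q}\}$ and for all $d\ge4$,*
$$\frac{(c\,\varepsilon^{-\kappa})^{d-3}}{\log(1/\varepsilon)}-1\ \le\ Q(\varepsilon,d)\ \le\ \varepsilon^{-2}\big(C\varepsilon^{-\kappa}\log(1/\varepsilon)\big)^d. \tag{5}$$

*The constants implied in (i) and (ii) depend only on $n$ and $q$. The constants $c,C>0$ are independent of $\varepsilon$ and $d$.*

The functions in (2) can be understood as follows. At residual $t$, transversality provides an improvement of size about $\tau$ within distance $\varphi(\tau)$. A projection need only detect that improvement from a distance of about $\sqrt{t\tau}$. Thus $\sigma(t)$ is the largest improvement that cannot be concealed, and it forces a visible slope of about $\sqrt{\sigma(t)/t}$. The integral $\Lambda$ measures how far one must travel along this slope. If it diverges, the slope can lead out of the neighborhood in which transversality holds, while all shortcuts remain hidden.

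Earlier work on projection methods under nonlinear assumptions gives upper bounds for particular algorithms. This includes Kurdyka–Łojasiewicz analysis [1, 2], Hölder-type conditions for nonconvex sets [4, 14], and nonlinear error bounds for convex sets [3, 12]. Our summation of step lengths follows the Łojasiewicz argument used in [1, 2].

The main contribution here is the lower bounds. We know of no earlier ones for nonconvex feasibility under transversality, even in the linear case. The oracle model and the idea of hiding a small target go back to Nemirovsky and Yudin [13]. Randomly rotated chains that reveal one direction per call appear in Woodworth and Srebro [15] and Carmon, Duchi, Hinder and Sidford [5]. Theorem 1.3(i) parallels the optimality of gradient descent under the Polyak–Łojasiewicz inequality, proved by Yue, Fang and Lin [16]. The additional difficulty in our setting is that the sets must be transversal at all nearby points and all small scales, while resisting an oracle that solves a global minimization problem.

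Section 2 collects elementary facts. Sections 3 and 4 contain the upper and lower bounds, respectively. Section 4 also shows that the two weaker properties in Definition 1.1 give no dimension-free bound. Section 5 treats set-valued mappings.

## 2. Notation and preliminaries

All norms are Euclidean, $B_\rho(x)$ is an open ball, and $a_+:=\max\{a,0\}$. The set of nearest points to $x$ in a closed set $\Omega$ is $P_\Omega(x)$.

By concavity, $\varphi(t)/t$ is nonincreasing, so $\varphi(\lambda t)\le\lambda\varphi(t)$ for $\lambda\ge1$. Condition (1) gives
$$\varphi(t)\ge30t\quad\text{if } t\le\delta/30,\text{ and in particular if }\varphi(t)\le\delta. \tag{6}$$

**Lemma 2.1.** (i) *The functions $\sigma(t)/t$ and $\sigma(t)$ are nondecreasing.*

(ii) *If $0<t\le\delta/30$, then $\sigma(t)\le t/900$, and $\varphi(\tau)^2\ge t\tau$ for all $\tau\in[\sigma(t),t]$.*

**Proof.** If $\varphi(\tau)^2\le t\tau$ and $\lambda\ge1$, then $\varphi(\lambda\tau)^2\le(\lambda t)(\lambda\tau)$. Hence $\sigma(\lambda t)\ge\lambda\sigma(t)$, which proves (i). In (ii), inequality (6) gives $900\sigma(t)^2\le t\sigma(t)$. The last assertion follows from the maximality of $\sigma(t)$ and continuity. ∎

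In particular, $\Lambda(r)$ is finite for all $r>0$ or for none. In the first case, $\sigma>0$ on $]0,\infty[$.

**Lemma 2.2.** *If $\varphi(t)/\sqrt t$ is monotone near zero, then $\Lambda(r)<\infty$ if and only if (4) holds.*

**Proof.** Put $k(\tau):=\varphi(\tau)/\tau$ and $w(\tau):=\tau k(\tau)^2$. Both functions are locally Lipschitz on $]0,\infty[$. If $w(0+)>0$, then $\sigma$ vanishes near zero, and both integrals diverge.

Otherwise $w$ is nondecreasing near zero and $w(0+)=0$. For small $t$, we have $w(\sigma(t))=t$, so $\sqrt{t/\sigma(t)}=k(\sigma(t))$. Also, $\sigma(w(\tau))=\tau$ for small $\tau$ with $w'(\tau)>0$. Substitution gives $\Lambda(w(b))=\int_0^bkw'$ for small $b$. The identity $3kw'=k^3+2(kw)'$ yields
$$3\int_a^bkw'=\int_a^bk^3+2k(b)w(b)-2k(a)w(a).$$
Since $0\le k(a)w(a)\le\int_0^akw'$, the assertion follows by letting $a\downarrow0$. ∎

A set $Z\subset\mathbb R^m$ is *$\rho$-separated* if its distinct points are at least $\rho$ apart. If it is maximal with this property, every point of $\mathbb R^m$ is at distance less than $\rho$ from $Z$. For measurable $V\subset\mathbb R^m$, put
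$$\operatorname{dens}V:=\limsup_{R\to\infty}\ \sup_z\frac{\operatorname{vol}(V\cap B_R(z))}{\operatorname{vol}B_R(z)}.$$
This quantity is finitely subadditive.

**Lemma 2.3.** *Let $Z\subset\mathbb R^m$ be $\rho$-separated. For each $a\in Z$, let $V_a$ be a union of at most $k$ closed balls of radius $\nu$, centered within a fixed distance of $a$. Then $\operatorname{dens}\bigcup_aV_a\le k(2\nu/\rho)^m$.*

**Proof.** The balls $B_{\rho/2}(a)$ are disjoint. Hence at most $(2(R+C)/\rho)^m$ of the sets $V_a$ meet $B_R(z)$, with $C$ independent of $R$ and $z$. Add their volumes. ∎

## 3. Upper complexity bounds

In this section the collection is admissible. Put
$$g(x):=\Big(\frac1n\sum_{i=1}^nd(x,\Omega_i)^2\Big)^{1/2},\qquad t(x):=\frac{g(x)}{2\sqrt n}.$$
A point with $t(x)\le\varepsilon/(2n)$ is an $\varepsilon$-solution. Given $x$ with $t:=t(x)>0$, points $\omega_i\in P_{\Omega_i}(x)$ and a number $\tau\in\,]0,t]$, set
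$$\omega:=\frac1n\sum_{i=1}^n\omega_i,\quad \lambda:=\frac{\tau}{2nt},\quad \nu:=\sqrt{t\tau},\quad c:=x+(1-\lambda)(\omega-x). \tag{7}$$

**Proposition 3.1.** *Suppose $\|x-\bar x\|<\delta/2$ and $\varphi(\tau)<\delta$.*

(i) *There is a point $z$ with $\|z-c\|\le\varphi(\tau)$ such that*
$$g(x')^2\le g(x)^2-\|c-x\|^2-2\nu^2+\|x'-z\|^2\quad\text{for all }x'\in\mathbb R^d. \tag{8}$$

(ii) *If $\varphi(\tau)\le\nu$, then $\|\omega-x\|\ge\nu/2$.*

**Proof.** We have $\|\omega_i-\bar x\|\le2\|x-\bar x\|<\delta$ and $\lambda\|x-\omega_i\|\le\lambda\sqrt n\,g(x)=\tau$. Apply Definition 1.1(iii) with $x_i=\lambda(x-\omega_i)$, and let $\rho\downarrow\varphi(\tau)$. By compactness, there is a $u$ with $\|u\|\le\varphi(\tau)$ and
$$\omega_i':=x+(1-\lambda)(\omega_i-x)+u\in\Omega_i\qquad(i=1,\dots,n).$$
The mean of these points is $z:=c+u$. Consequently,
$$g(x')^2\le\frac1n\sum_i\|\omega_i'-x'\|^2=(1-\lambda)^2g(x)^2-\|c-x\|^2+\|x'-z\|^2.$$
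Since $(1-\lambda)^2\le1-\lambda$ and $\lambda g(x)^2=2\nu^2$, this proves (8).

For (ii), take $x'=x$ in (8) and use $\|x-z\|\le\|c-x\|+\nu$. We obtain $\nu\le2\|c-x\|\le2\|\omega-x\|$. ∎

**Remark 3.2.** Part (ii) is a dual necessary condition that requires no convexity of the sets. Taking $\tau=\sigma(t)$, we see that the proximal normals $x_i^*:=x-\omega_i$ satisfy
$$\Big\|\sum_ix_i^*\Big\|\ge\frac1{4\sqrt n}\sqrt{\frac{\sigma(t)}t}\ \sum_i\|x_i^*\|.$$

With the notation (7), we define the next iterate $x^+$ by one of two rules.

* **Averaging step.** If $\varphi(\tau)\le\nu$, put $x^+:=\omega$.
* **Search step.** Otherwise, choose a maximal $\nu$-separated subset of the closed ball with center $c$ and radius $\varphi(\tau)$, and let $x^+$ minimize $g$ on this subset.

By comparison of volumes, a search step takes at most $(1+2\varphi(\tau)/\nu)^d$ calls.

**Theorem 3.3.** *Let $\tau(\cdot)$ be a function on $]0,r]$ such that $\tau(t)/t$ is nondecreasing with values in $]0,1]$. Suppose*
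$$r+40n\int_0^r\ell(t)\,dt<\frac\delta2,\qquad\text{where}\quad \ell(t):=\sqrt{\frac t{\tau(t)}}+\frac{\varphi(\tau(t))}{\tau(t)}. \tag{9}$$
*Start at $x_0=0$ and perform the above steps with $\tau=\tau(t(x_k))$, stopping if $g(x_k)=0$. Then $g(x_k)$ decreases, and the iterates converge to, or stop at, a point of $\bigcap_i\Omega_i$. For $0<\varepsilon<r$, the inequality $t(x_k)\le\varepsilon/(2n)$ is reached after at most*
$$1+40n\int_{\varepsilon/(2n)}^r\frac{dt}{\tau(t)} \tag{10}$$
*steps.*

**Proof.** Write $t_k:=t(x_k)$, so that $t_0\le r$. The functions $\ell$ and $1/\tau$ are nonincreasing, and
$$\varphi(\tau(t))\le t\ell(t)\le\int_0^t\ell<\delta.$$
We prove by induction that $t_k\le t_0$ and $\|x_k\|\le40n\int_{t_k}^{t_0}\ell$. By (9), these inequalities imply $\|x_k-\bar x\|<\delta/2$, so Proposition 3.1 applies at $x_k$.

In an averaging step, put $\Delta:=\|\omega-x_k\|$. Then $g(x_{k+1})^2\le g(x_k)^2-\Delta^2$, and $\nu\le2\Delta$ by Proposition 3.1(ii). In a search step, put $\Delta:=\|c-x_k\|$. One of the trial points lies within $\nu$ of $z$, so (8) gives $g(x_{k+1})^2\le g(x_k)^2-\Delta^2-\nu^2$. In both cases,
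$$\Delta^2+\nu^2\le5\big(g(x_k)^2-g(x_{k+1})^2\big)\le40n\,t_k(t_k-t_{k+1}). \tag{11}$$
It follows that
$$\|x_{k+1}-x_k\|\le\Delta+\varphi(\tau)\le(\Delta^2+\nu^2)\frac{\nu+\varphi(\tau)}{\nu^2}\le40n(t_k-t_{k+1})\ell(t_k)\le40n\int_{t_{k+1}}^{t_k}\ell.$$
This completes the induction and shows that the sequence has finite length.

Inequality (11) also gives $\tau(t_k)\le40n(t_k-t_{k+1})$. Hence $1\le40n\int_{t_{k+1}}^{t_k}dt/\tau(t)$. Summing over the steps with $t_{k+1}>\varepsilon/(2n)$ proves (10). In particular, $t_k\to0$, and the limit belongs to every set. ∎

For $\tau=\sigma$, all steps are averaging steps and $\ell(t)\le2\sqrt{t/\sigma(t)}$. This proves the upper bound in (3). The resulting iteration does not use $\varphi$.

**Remark 3.4.** The integrability of $\ell$ is needed in the proof of (10) only to keep the iterates near $\bar x$. If Definition 1.1(iii) holds for *all* $\omega_i\in\Omega_i$, then the upper bound in (3) holds whenever $\sigma>0$, and hence for all Hölder orders $q>1/2$. Our lower bounds for $1/2<q\le2/3$ therefore depend on the local nature of the definition.

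## 4. Lower complexity bounds

All collections in this section have the following form. Write $x=(p,y)\in\mathbb R\times\mathbb R^{d-1}$. Given a nonempty closed set $E\subset\mathbb R_+\times\mathbb R^{d-1}$, put
$$\begin{aligned}\Omega_1&=A(E):=\{(p,y)\mid |p|\ge t\text{ for some }(t,y)\in E\},\\ \Omega_2&=H:=\{0\}\times\mathbb R^{d-1},\qquad \Omega_3=\dots=\Omega_n=\mathbb R^d.\end{aligned} \tag{12}$$
The set $A(E)$ is closed, and
$$d(x,A(E))^2=\min_{(t,y')\in E}\Phi_x(t,y'),\qquad \Phi_x(t,y'):=(t-|p|)_+^2+\|y'-y\|^2. \tag{13}$$
If a closed subset $E'\subset E$ contains all minimizers in (13), then $P_{A(E)}(x)=P_{A(E')}(x)$. We shall also use the inequality
$$(t-|p|)_+^2-(t'-|p|)_+^2\le t^2-t'^2\qquad(0\le t'\le t). \tag{14}$$

The oracle always returns the lexicographically smallest nearest point. We treat the output of a method with $N$ calls as its $(N+1)$st query. Methods are taken to be defined on all sequences of answers.

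**Lemma 4.1.** *Suppose $E$ contains a point $\bar x=(0,\bar y)$ with $\|\bar y\|\le r$, and has the following property:*

(D) *for all $(t,y)\in E$ with $\|y\|<2\delta$ and all $\tau\in\,]0,t]$, there is a $(t',y')\in E$ with $t'\le t-\tau$ and $\|y'-y\|\le\varphi(\tau)/4$.*

*Then the collection (12) is admissible.*

**Proof.** Let $\omega_i\in\Omega_i\cap B_\delta(\bar x)$ and $x_i=(p_i,y_i)$. Put $a:=\max_i\|x_i\|$, and suppose $\varphi(a)<\rho<\delta$. Write $\omega_1=(p,y)$ and choose $(t,y)\in E$ with $t\le|p|$.

Since $\|y\|<2\delta$, property (D) gives $(t',y')\in E$ with
$$t'\le(t-2a)_+,\qquad \|y'-y\|\le\varphi(2a)/4\le\varphi(a)/2.$$
(If $ta=0$, take $(t',y')=(t,y)$.) Put $u:=(-p_2,\,y'-y-y_1)$. Then $\omega_2+x_2+u\in H$, and
$$\omega_1+x_1+u=(p+p_1-p_2,\,y')\in A(E),$$
because $|p+p_1-p_2|\ge(t-2a)_+$. By (6), $\|u\|\le2a+\varphi(a)/2\le\varphi(a)<\rho$. ∎

### 4.1. The convergent case

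We use a polygonal curve with mutually orthogonal edges. The edges are short enough for (D) to hold and long enough that a projection reveals at most one new edge.

**Proof of the lower bound in Theorem 1.2(i).**

*Step 1: the curve.* Put $t_0:=r/9000$, so that $2\varepsilon<t_0$ and $300t_0\le\delta/30$. Define
$$\tau_j:=\min\big\{t_{j-1},\ \sigma(300\max\{t_{j-1},2\varepsilon\})\big\},\qquad t_j:=t_{j-1}-\tau_j,\qquad \rho_j:=3\sqrt{t_{j-1}\tau_j}.$$
Since $\sigma(600\varepsilon)>0$, there is a first index $J$ with $t_J=0$. The positive numbers $\rho_1,\dots,\rho_J$ form a nonincreasing sequence. Lemma 2.1(ii) gives $\sigma(300t_{j-1})\le t_{j-1}/3$. Hence $\tau_j\ge\sigma(300t_{j-1})$, and the same lemma yields
$$\varphi(\tau)^2\ge300\,t_{j-1}\tau\qquad\text{for }\tau\in[\tau_j,t_{j-1}]. \tag{15}$$

Let $v_1,\dots,v_J\in\mathbb R^{d-1}$ be orthonormal. Define $\gamma:[0,t_0]\to\mathbb R^{d-1}$ to be affine on each interval $[t_j,t_{j-1}]$, with $\gamma(t_0)=0$ and $\gamma(t_j)=\gamma(t_{j-1})+\rho_jv_j$. Then $\|\gamma(t)\|\le3t_0\le r$ for all $t$. Put
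$$E_j:=\{(t,\gamma(t))\mid t_j\le t\le t_0\}\ \cup\ \{(t_0,y)\mid\|y\|\ge2\delta\},\qquad E:=E_J.$$

*Step 2: admissibility.* Let $0<\tau\le t\le t_0$. We first show that
$$\|\gamma(t-\tau)-\gamma(t)\|^2\le0.03\,\varphi(\tau)^2 \tag{16}$$
in two cases.

If $[t-\tau,t]\subset[t_j,t_{j-1}]$, the left side equals $(\rho_j\tau/\tau_j)^2$. Then (16) follows from (15) at $\tau_j$ and concavity. If $t=t_{j-1}$ and $\tau\ge\tau_j$, orthogonality bounds the left side by $9t_{j-1}\tau$, and (15) applies again.

Every other interval $[t-\tau,t]$ splits into two intervals of these kinds, with orthogonal increments. Since $0.06<1/16$, property (D) holds. Lemma 4.1 applies with $\bar x=(0,\gamma(0))$.

*Step 3: one edge per call.* Fix $j\le J$ and $x=(p,y)$. We claim that $P_{A(E)}(x)=P_{A(E_j)}(x)$ if
$$\|y\|>2\delta\qquad\text{or}\qquad |\langle y,v_l\rangle|\le\rho_J/9\ \text{ for all } l\ge j. \tag{17}$$
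In the first case, $\Phi_x(t_0,y)\le t_0^2$, whereas $\Phi_x\ge(2\delta-3t_0)^2>t_0^2$ on the curve.

In the second case, take $t<t_j$ and write
$$\gamma(t)-\gamma(t_{j-1})=\sum_{l\ge j}\lambda_l\rho_lv_l.$$
Here $\lambda_j=1$, all $\lambda_l$ belong to $[0,1]$, and at most one of them belongs to $]0,1[$. Moreover,
$$t_{j-1}^2-t^2\le2\sum_{l\ge j}\lambda_lt_{l-1}\tau_l=\frac29\sum_{l\ge j}\lambda_l\rho_l^2.$$
The vector $\gamma(t_{j-1})$ is orthogonal to $v_l$ for $l\ge j$. Using (14), (17) and the monotonicity of $(\rho_l)$, we obtain
$$\Phi_x(t,\gamma(t))-\Phi_x(t_{j-1},\gamma(t_{j-1}))\ge\sum_{l\ge j}\Big(\lambda_l^2-\frac49\lambda_l\Big)\rho_l^2\ge\Big(\frac59-\frac4{81}\Big)\rho_j^2>0.$$
This proves the claim.

*Step 4: randomization.* Let $M$ be the first index with $t_M\le2\varepsilon$, and consider a method with $N\le M-2$ calls. Choose $(v_1,\dots,v_J)$ uniformly among orthonormal frames, independently of the seed of the method. In an auxiliary run, answer the $j$th query using $A(E_j)$ in place of $A(E)$.

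The $j$th query $(p_j,y_j)$ of this run depends only on the seed and $v_1,\dots,v_{j-1}$. Conditionally on these data, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension $d-j$. The conditional mean of $\langle y_j,v_l\rangle^2$ is therefore at most $\|y_j\|^2/(d-J)$. By Markov's inequality, the probability that (17) fails for the $j$th query for some $j\le N+1$ is at most
$$\frac{324\,J^2\delta^2}{\rho_J^2(d-J)}.$$
This is less than $1/2$ for large $d$.

Outside this event, Step 3 shows that the auxiliary run coincides with the true run, and that the output $x$ satisfies $d(x,A(E))=d(x,A(E_{N+1}))$. The distance between $A(E_{N+1})$ and $H$ is $t_{N+1}>2\varepsilon$, so $x$ is not an $\varepsilon$-solution. Thus, for some frame, the probability of success is less than $1/2$. It follows that $Q(\varepsilon,d)\ge M-1$ for large $d$.

*Step 5: counting.* For $j\le M$, we have $\tau_j=\sigma(300t_{j-1})\le t_{j-1}/3$. Hence $\sigma(450t)\ge\tau_j$ on $[t_j,t_{j-1}]$, and
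$$M\ge\int_{2\varepsilon}^{t_0}\frac{dt}{\sigma(450t)}=\frac1{450}\int_{900\varepsilon}^{r/20}\frac{dt}{\sigma(t)}.\qquad∎$$

### 4.2. The divergent case

Here the part of $A(E)$ that leads to the intersection can be detected only from a set of exponentially small density.

**Lemma 4.2.** *Let $A_*$ and $A_\xi$ $(\xi\in\mathbb R^m)$ be nonempty closed subsets of $\mathbb R^d$, and let the distance between $A_*$ and $H$ exceed $2\varepsilon$. Let $V\subset\mathbb R^m$ be a Borel set such that $P_{A_\xi}(x)=P_{A_*}(x)$ whenever the vector $z$ of the last $m$ coordinates of $x$ satisfies $z-\xi\notin V$. If a method with $N$ calls succeeds with probability at least $2/3$ on every collection $\{A_\xi,H,\mathbb R^d,\dots,\mathbb R^d\}$, then $(N+1)\operatorname{dens}V\ge2/3$.*

**Proof.** Run the method with $A_*$ in place of $A_\xi$. Let $z_1,\dots,z_{N+1}$ consist of the last $m$ coordinates of its queries. These random vectors do not depend on $\xi$. If no $z_j-\xi$ belongs to $V$, the run for $A_\xi$ is identical, and its output is not an $\varepsilon$-solution. Therefore
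$$\sum_{j=1}^{N+1}\mathbb P(z_j-\xi\in V)\ge\frac23\qquad\text{for every }\xi.$$
Average over $\xi\in B_R(0)$ and let $R\to\infty$. ∎

For the next statement, fix $K>0$, an integer $L\ge1$, a number $t_0>0$ with $\varphi(t_0)\le r$, and a continuous function $T:\mathbb R\to[3\varepsilon,t_0]$. Call a pair $(s,\tau)\in\mathbb R\times\,]0,t_0]$ *hidden* if
$$\tau\ge2^{-L}t_0\qquad\text{and}\qquad\varphi(\tau')^2\ge K\,T(s)\,\tau'\quad\text{for all }\tau'\in[\tau,t_0]. \tag{18}$$
Hidden pairs form a closed set. A hidden pair remains hidden when $\tau$ is increased within $]0,t_0]$.

**Proposition 4.3.** *Suppose that every pair $(s,\tau)\in[-2\delta,2\delta]\times\,]0,t_0]$ which is not hidden satisfies*
$$T\big(s+\varphi(\tau)/4\big)\le T(s)-\tau. \tag{19}$$
*Then, for all $d\ge4$,*
$$Q(\varepsilon,d)+1\ge\frac1{12L}\Big(\frac{\sqrt K}{192}\Big)^{d-3}. \tag{20}$$

**Proof.** We may assume $\eta:=48/\sqrt K\le1$, since otherwise (20) is trivial. Put $m:=d-2$ and write $y=(s,z)\in\mathbb R\times\mathbb R^m$.

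*Step 1: the sets.* For $k=0,\dots,L$, put $\tau_k:=2^{-k}t_0$ and $\rho_k:=\varphi(\tau_k)/16$. Choose sets $Z_0\subset\dots\subset Z_L\subset\mathbb R^m$ such that $Z_k$ is a maximal $\rho_k$-separated set.

For $k\ge1$ and $a\in Z_k$, choose a nearest point $a'\in Z_{k-1}$. Then $\|a-a'\|\le\rho_{k-1}\le2\rho_k$. Call the segment from $(a,\tau_k)$ to $(a',\tau_{k-1})$ an *edge of level $k$*. The union $\Gamma$ of all edges is closed, because the family of edges is locally finite. It contains every set $Z_k\times\{\tau_k\}$. We call the last coordinate of a point of $\Gamma$ its *depth*. Define
$$\begin{aligned}E_*&:=\{(T(s),s,z)\mid s\in\mathbb R,\ z\in\mathbb R^m\},\\ E_\xi&:=E_*\cup\big\{\big((T(s)-D)_+,\,s,\,z+\xi\big)\ \big|\ (z,D)\in\Gamma,\ (s,D)\text{ is hidden}\big\}.\end{aligned}$$
These sets are closed. The distance between $A(E_*)$ and $H$ is at least $3\varepsilon$.

*Step 2: admissibility.* The pair $(0,t_0)$ cannot satisfy (19), so it is hidden. Choose $a\in Z_0$ with $\|a+\xi\|<\rho_0\le r$. Then $\bar x:=(0,0,a+\xi)\in E_\xi$.

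To check (D), consider a point of $E_\xi$ with $|s|<2\delta$ and first coordinate $t=T(s)-D>0$. Here $D:=0$ for points of $E_*$. Let $0<\tau\le t$, so that $D+\tau\le t_0$. There are three cases.

(a) *$D=0$ and $(s,\tau)$ is not hidden.* By (19), it suffices to increase $s$ by $\varphi(\tau)/4$ within $E_*$.

(b) *$D=0$ and $(s,\tau)$ is hidden, or $0<D\le\tau$.* In both situations $(s,\tau)$ is hidden. Let $\tau_k$ be the smallest of the numbers $\tau_0,\dots,\tau_L$ that is at least $D+\tau$. Then $(s,\tau_k)$ is hidden, and $\tau_k\le2(D+\tau)\le4\tau$. Keep $s$ fixed and move to a nearest point of $Z_k+\xi$, at depth $\tau_k$. The distance moved is at most $\rho_k\le\varphi(\tau)/4$, and the new first coordinate is at most $t-\tau$.

(c) *$D>\tau$.* Keep $s$ fixed and follow edges of $\Gamma$ from depth $D$ to depth $D+\tau$. The pair $(s,D+\tau)$ is hidden. Any edge used has a level $k$ with $\tau_{k-1}>\tau$. On it, the displacement in $z$ per unit of depth is at most
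$$\frac{\rho_{k-1}}{\tau_k}=\frac{\varphi(\tau_{k-1})}{8\tau_{k-1}}\le\frac{\varphi(\tau)}{8\tau}.$$
The total displacement is thus at most $\varphi(\tau)/8$.

By Lemma 4.1, every $E_\xi$ gives an admissible collection.

*Step 3: what the oracle detects.* Let $V_k$ be the closed $\eta\rho_k$-neighborhood of the projection to $\mathbb R^m$ of the edges of level $k$. Put $V:=\bigcup_{k=1}^LV_k$, and let $x=(p,s,z)$ satisfy $z-\xi\notin V$.

Consider a point $((T(s')-D)_+,s',z'+\xi)$ of $E_\xi$ arising from an edge of level $k$. Compare it with the point $(T(s'),s',z)\in E_*$. By (14) and (18), the first term of $\Phi_x$ at the former point is smaller by at most
$$2T(s')D\le\frac{2\varphi(D)^2}K\le\frac{2(32\rho_k)^2}K\le\eta^2\rho_k^2.$$
The second term is larger by $\|z'+\xi-z\|^2>\eta^2\rho_k^2$. Thus all minimizers in (13) belong to $E_*$, and $P_{A(E_\xi)}(x)=P_{A(E_*)}(x)$.

*Step 4: density.* A projected edge of level $k$ has length at most $2\rho_k$. Its $\eta\rho_k$-neighborhood is covered by $\lceil1/\eta\rceil\le2/\eta$ closed balls of radius $2\eta\rho_k$. Lemma 2.3 gives
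$$\operatorname{dens}V\le L\,\frac2\eta\,(4\eta)^m=8L\Big(\frac{192}{\sqrt K}\Big)^{d-3}.$$
Now (20) follows from Lemma 4.2. ∎

Divergence of $\Lambda$ allows a positive function $T$ to satisfy (19) throughout the required interval, however large $K$ is.

**Proof of Theorem 1.2(ii).** Put $\theta(t):=\sqrt{\sigma(t)/t}$. This function is nondecreasing and $\int_0^r dt/\theta(t)=\infty$, so $\theta(0+)=0$. It follows that $\varphi(\tau)/\tau\to\infty$ as $\tau\downarrow0$. Indeed, a bound $\varphi(\tau)\le C\tau$ with $C\ge1$ would give $\theta\ge1/C$.

Let $K:=(384b)^2$. Choose $t_0>0$ so that
$$\varphi(t_0)\le r,\qquad Kt_0\le\delta/30,\qquad \sigma(Kt)\le t/2\quad\text{for }0<t\le t_0.$$
For $\beta>0$, define
$$S(t):=-3\delta+\int_t^{t_0}\frac{du}{4\theta(2Ku)+\beta},\qquad0\le t\le t_0.$$
This function is continuous and strictly decreasing. By monotone convergence, we can fix $\beta$ with $S(0)>3\delta$. Define $\varepsilon>0$ by $S(3\varepsilon)=3\delta$. Let $T:=S^{-1}$ on $[-3\delta,3\delta]$, extended continuously by constants.

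Choose $\mu\in\,]0,\varepsilon]$ with $\varphi(\mu)/\mu\ge4/\beta$, and an integer $L\ge1$ with $2^{-L}t_0\le\mu$. None of these choices depends on $d$.

Let $|s|\le2\delta$ and $t:=T(s)$, and suppose $(s,\tau)$ is not hidden. We claim that
$$\tau\le t/2\qquad\text{and}\qquad\frac{\tau}{4\theta(Kt)+\beta}\le\frac{\varphi(\tau)}4. \tag{21}$$
If $\tau\le\mu$, both inequalities follow from the choice of $\mu$. Otherwise, some $\tau'\in[\tau,t_0]$ satisfies $\varphi(\tau')^2<Kt\tau'$. By (6), $\tau'<Kt$, and hence $\tau\le\tau'\le\sigma(Kt)\le t/2$. Concavity and Lemma 2.1(ii) then give
$$\frac{\varphi(\tau)}\tau\ge\frac{\varphi(\sigma(Kt))}{\sigma(Kt)}\ge\frac1{\theta(Kt)},$$
which proves (21).

For $u\in[t-\tau,t]$, we have $2Ku\ge Kt$. Thus (21) implies
$$S(t-\tau)\le s+\varphi(\tau)/4<3\delta.$$
Applying the nonincreasing function $T$ yields (19). Proposition 4.3 gives $Q(\varepsilon,d)+1\ge(2b)^{d-3}/(12L)$, which exceeds $b^d+1$ for large $d$. ∎

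### 4.3. The Hölder setting

**Proof of Theorem 1.3.** For small $t$, we have $\sigma(t)=(\alpha^2t)^{1/(2q-1)}$ if $q>1/2$, and $\sigma(t)=0$ if $q\le1/2$. In the first case, $\sqrt{t/\sigma(t)}$ is a constant multiple of $t^{-(1-q)/(2q-1)}$. Hence $\Lambda(r)<\infty$ exactly when $q>2/3$. Evaluating the integrals in (3) proves (i) and (ii). It remains to prove (5).

*Lower bound.* Put $t_0:=6\varepsilon$. Let $T(s):=9\varepsilon/2-\varepsilon s/(2\delta)$ on $[-3\delta,3\delta]$, extended continuously by constants. Set
$$\mu:=\Big(\frac{\varepsilon}{8\alpha\delta}\Big)^{1/(1-q)}.$$
For small $\varepsilon$, we have $\mu<t_0$ and $\varphi(t_0)\le r$. If $|s|\le2\delta$ and $\tau\le\mu$, then $\varepsilon\varphi(\tau)/(8\delta)\ge\tau$, so (19) holds. All pairs with $\tau>\mu$ are hidden if we take
$$L:=\lceil\log_2(t_0/\mu)\rceil,\qquad K:=\frac{\min\{\mu^{2q-1},t_0^{2q-1}\}}{\alpha^2t_0}.$$
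Here $L=O(\log(1/\varepsilon))$, and $K$ is bounded below by a positive multiple of
$$\min\{\varepsilon^{-(2-3q)/(1-q)},\ \varepsilon^{-2(1-q)}\}=\varepsilon^{-2\kappa}.$$
The lower bound follows from (20).

*Upper bound for $q\le1/2$.* Here $\kappa=1-q$. Apply Theorem 3.3 with $\tau(t)=t$. The function $\ell(t)=1+\alpha^{-1}t^{q-1}$ is integrable at zero, so (9) holds for small $r$. There are $O(\log(1/\varepsilon))$ steps, each taking at most $(C\varepsilon^{-\kappa})^d$ calls.

*Upper bound for $1/2<q\le2/3$.* Here $\kappa=(2-3q)/(2-2q)$. Take $\tau(t):=(t\log^2t)^{1/(1-q)}$. For small $t$, the ratio $\tau(t)/t$ is nondecreasing and at most $1$. The function
$$\ell(t)=t^{-q/(2-2q)}|\log t|^{-1/(1-q)}+\frac1{\alpha\,t\log^2t}$$
is integrable at zero, so (9) holds for small $r$. By (10), the number of steps is $O(\varepsilon^{-q/(1-q)})=O(\varepsilon^{-2})$. Finally,
$$\frac{\varphi(\tau(t))}{\sqrt{t\tau(t)}}=\alpha^{-1}t^{-\kappa}|\log t|^{(2q-1)/(1-q)}\le\alpha^{-1}t^{-\kappa}|\log t|.$$
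Each step with $t>\varepsilon/(2n)$ therefore takes at most $(C\varepsilon^{-\kappa}\log(1/\varepsilon))^d$ calls. ∎

**Remark 4.4.** (1) The lower bounds are worst-case statements, and the hard collections depend on $\varepsilon$ and $d$. They remain valid if the oracle returns all nearest points, since the proofs compare entire projection sets.

(2) For fixed $d\ge4$ and $q\le2/3$, estimate (5) places all limit points of $\log(1+Q(\varepsilon,d))/\log(1/\varepsilon)$, as $\varepsilon\downarrow0$, in $[\kappa(d-3),\,\kappa d+2]$. We do not determine the exponent within this interval.

### 4.4. Semitransversality and subtransversality

The two weaker properties in Definition 1.1 do not give dimension-free complexity, even when both hold and the gauge is linear.

**Proposition 4.5.** *Let (1) hold, $d\ge2$ and $\varphi(3\varepsilon)\le r$. Suppose a method with $N$ calls succeeds with probability at least $2/3$ on all collections of closed sets that are both $\varphi$-semitransversal and $\varphi$-subtransversal, with parameter $\delta$, at a point of norm at most $r$. Then*
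$$N+1\ge\frac23\Big(\frac{\varphi(3\varepsilon)}{24\varepsilon}\Big)^{d-1}\ge\frac23\,3^{d-1}.$$

**Proof.** Let $Z\subset\mathbb R^{d-1}$ be a maximal $\rho$-separated set, where $\rho:=\varphi(3\varepsilon)/4$. Consider the collections (12) determined by
$$E_\xi:=E_*\cup\big(\{0\}\times(Z+\xi)\big),\qquad E_*:=\{3\varepsilon\}\times\mathbb R^{d-1}.$$
Choose $\bar x\in\{0\}\times(Z+\xi)$ with $\|\bar x\|\le r$. For $x_i=(p_i,y_i)$, the point $\bar x-(p_2,y_1)$ belongs to every $\Omega_i-x_i$. In view of (6), this proves semitransversality.

Let $a:=\max_id(x,\Omega_i)$ satisfy $\varphi(a)<\delta$. If a nearest point to $x$ in $\Omega_1$ lies in $\mathbb R\times(Z+\xi)$, then $d(x,\bigcap_i\Omega_i)\le2a$. Otherwise $3\varepsilon\le2a$, and $d(x,\bigcap_i\Omega_i)\le a+\rho\le a+\varphi(a)/2$. By (6), both bounds are at most $\varphi(a)$. This proves subtransversality.

By (13), Lemma 4.2 applies with $m=d-1$ and $V$ the closed $3\varepsilon$-neighborhood of $Z$. Lemma 2.3 gives $\operatorname{dens}V\le(6\varepsilon/\rho)^{d-1}$, which proves the first inequality. The second follows from (6). ∎

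## 5. Transversality of a set-valued mapping to a set

Let $X$ and $Y$ be Euclidean spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $S\subset Y$ be closed. We use the Euclidean norm on $X\times Y$. Following Ioffe [9] and [6, Definition 5.1], $F$ is *$\varphi$-transversal to $S$* at $(\bar x,\bar y)$ if the pair $\{\operatorname{gph}F,\ X\times S\}$ is $\varphi$-transversal at that point.

Consider all such $F$ and $S$ with parameter $\delta$ and $\|(\bar x,\bar y)\|\le r$. The task is to solve $F(x)\cap S\ne\emptyset$ approximately, by finding a point within $\varepsilon$ of both $\operatorname{gph}F$ and $X\times S$. The oracle supplies projections onto $\operatorname{gph}F$ and $S$.

**Corollary 5.1.** *Under the respective assumptions of Theorems 1.2 and 1.3, their upper bounds hold for this problem with $n=2$ and $d=\dim X+\dim Y$. Their lower bounds hold already for $Y=\mathbb R$ and $S=\{0\}$.*

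**Proof.** The upper bounds apply to the pair $\{\operatorname{gph}F,\ X\times S\}$. For the lower bounds, take $X=\mathbb R^{d-1}$ and $F(y):=\{p\mid(p,y)\in A(E)\}$. After a permutation of coordinates, the pair becomes $\{A(E),H\}$, and all examples in Section 4 have this form. ∎

Thus the exponential lower bound already occurs for a single scalar inclusion $0\in F(x)$.
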